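# What Can Graph State Space Convolutions Count?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph learning tasks depend on recognizing small substructures. Graph State Space Convolution (GSSC), introduced by Huang, Miao and Li, pools eigenvector encodings into a global state and stores no features on node pairs. Its authors place it between the WL and 3-WL tests and give constructions for counting paths and cycles of length up to 4. We replace these bounds by an exact classification. With $s$ selection steps per layer, GSSC counts homomorphisms from precisely the cactus graphs in which every cycle has *load* at most $3^s$. Load is the number of attachment points for adjacency eigenvectors, and the length for normalized Laplacian eigenvectors. This gives a strict infinite hierarchy and a complete list of the connected subgraphs that can be counted. In particular, selection reaches 5-cycles and never reaches 6-cycles. We then introduce a third-order state whose cost is still linear in the number of nodes at fixed encoding dimension. With the full spectrum, it counts homomorphisms from precisely the graphs with no $W_4$ minor. It is strictly stronger than 3-WL and counts cycles up to length 9, beyond the limit of 7 for spectral invariant networks.

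## 1 Introduction

Rings in molecules and cliques in social networks carry much of the information that a graph model is asked to learn. Message passing neural networks (MPNNs) cannot count either (Chen et al., 2020). A common remedy is to keep a feature or an attention score for each pair of nodes, which takes quadratic space.

State space models suggest another design, in which all nodes write to one state and read from it. Huang et al. (2024) develop this idea as GSSC, together with a selection mechanism modeled on Gu & Dao (2023). Their Proposition 3.2 places GSSC strictly above the WL test and at most at 3-WL. Their Proposition 3.3 states that it counts 3-paths and 3-cycles at each node, and 4-paths and 4-cycles when selection is used.

More is known about spectral models that operate on pairs. Spectral invariant GNNs are strictly weaker than 3-WL (Zhang et al., 2024b). With adjacency eigenspaces they count homomorphisms from exactly the *parallel trees*, and cycles up to length 7 (Gai et al., 2025). The Point Set Transformer also reaches length 7 (Wang et al., 2024), which is the limit of 3-WL itself (Fürer, 2017). These results do not determine what a pooled state can count, or whether it can pass that limit. We answer both questions.

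- We classify the patterns that GSSC counts, for every number of selection steps, at node and graph level, and for both adjacency and normalized Laplacian encodings (Theorem 3.1). One step already counts a pattern that is not a parallel tree.
- We show that every further step adds distinguishing power, while the whole hierarchy stays strictly below 3-WL (Theorem 3.2). We list all countable connected subgraphs and give sharp thresholds for paths and cycles (Theorem 3.3).
- We add a factorizable *bridge step* and determine its power exactly. It lies strictly between 3-WL and 4-WL and counts 4-cliques, 9-cycles and 8-paths (Theorem 3.4).

## 2 Preliminaries

**Graphs and Spectral Encodings.** Graphs are finite, simple and undirected. Let $A$ and $D$ be the adjacency and degree matrices of a graph with $n$ nodes. We treat two encodings:
$$M=A\quad\text{(adjacency)},\qquad M=D^{-1/2}AD^{-1/2}\quad\text{(Laplacian)},$$
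with $0^{-1/2}=0$. In the second case $I-M$ is the normalized Laplacian. Huang et al. define their model with the second encoding and prove their counting result with the first.

Write $M=V\operatorname{Diag}(\lambda)V^\top$ with $V$ orthogonal, and let $p_u\in\mathbb R^d$ be row $u$ of $V$. As in their counting proof, our expressivity results use all $d=n$ eigenvectors. Discarding whole eigenspaces is a special choice of the filters below, so it adds no power.

**Graph State Space Convolution.** A layer has feature channels $x_1,\dots,x_m\in\mathbb R^n$ and positional channels $Z_1,\dots,Z_m\in\mathbb R^{n\times d}$. Initially $Z_c=V\operatorname{Diag}(\phi_c(\lambda))$, where each filter $\phi_c$ is permutation equivariant. In matrix form, each output channel of Eq. (4) of Huang et al. is
$$h=QK^\top y+\operatorname{diag}(Q'K'^\top)\odot y'. \tag{1}$$
Here $Q,K,Q',K'$ are learned linear combinations of positional channels, and $y,y'$ are learned linear combinations of feature channels.

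A *selection step*, their Eq. (6), replaces each positional channel by
$$\tilde Z=QK^\top\sum_c w_c\operatorname{Diag}(x_c)Z_c, \tag{2}$$
with separate weights for each output channel. Their printed equation has $z_u\odot x_u$ inside the sum over $v$. We follow their explanation and their proof, which use $z_v\odot x_v$.

**Homomorphisms and Counting.** A *pattern* is a connected graph $F$, possibly with a root. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. For rooted $F$ this is a function of the node to which the root is sent. Numbers of *copies* of $F$, as subgraphs that need not be induced, are treated in the same way. A model *counts* such a quantity if one network outputs it exactly on every input.

A *quotient* of $F$ is obtained by partitioning $V(F)$ into independent sets, identifying each set to one vertex, and merging parallel edges. A *cactus* is a connected graph in which every block is an edge or a cycle; a single vertex is allowed. The smallest non-cactus is the *diamond*, $K_4$ minus an edge.

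The WL, 3-WL and 4-WL tests distinguish two graphs exactly when their homomorphism counts differ for some pattern of treewidth at most 1, 2 and 3, respectively (Dvořák, 2010; Dell et al., 2018).

**Notation.** The entrywise product is $\odot$, and $\operatorname{diag}(W)$ is the diagonal of $W$ as a vector. We abbreviate $\operatorname{Diag}(x_i)$ by $X_i$. An $\ell$-path has $\ell$ edges. The wheel $W_4$ is a 4-cycle together with a vertex adjacent to all four of its vertices.

## 3 Selective Graph State Space Convolution

### 3.1 Iterating the Selection Mechanism

A **GSSC$_s$ network** starts from constant node features. Each layer forms the initial positional channels, applies $s$ selection steps, evaluates (1), and updates the feature vector of each node by
$$x_u\leftarrow\psi\Big(x_u,\ h_u,\ \sum_{v\sim u}\psi'(x_u,x_v)\Big).$$
The last argument is the MPNN branch that accompanies GSSC in the original architecture. Graph-level outputs are functions of $\sum_u x_u$. The two variants of Huang et al. are $s=0$ and $s=1$.

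Depth and width are arbitrary but finite, and $\psi,\psi'$ are continuous. On graphs of bounded size these maps receive finitely many inputs, so ReLU networks can realize them exactly.

Selection inserts node features between powers of $M$. If each channel contains $j$ insertions, then (2) produces $3j+1$. After $s$ steps, the diagonal in (1) sums over closed walks that can be weighted at $3^s$ positions, including the starting node. This number governs the classification below.

### 3.2 Extension to Third-Order States

**Node-Dependent Transitions.** In (2), every node reads from the same $d\times d$ matrices. We now give each node its own transition matrices and let it compose them. Given five positional channels with rows $z^1_u,\dots,z^5_u$, a **bridge step** appends the channel with rows $\tilde z_u$, where
$$H_u=\sum_w\langle z^1_u,p_w\rangle\,p_w(z^5_w)^\top,\qquad H'_u=\sum_y\langle z^2_u,p_y\rangle\,p_yp_y^\top,$$
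$$\tilde z_u=\sum_v\langle z^3_v,\,H_uH'_uz^4_v\rangle\,p_v. \tag{3}$$
If the inputs are $Z^i=W^iV$, then $\langle z^i_u,p_v\rangle=W^i_{uv}$. The output is therefore $WV$ with
$$W_{uv}=\sum_{w,y}W^1_{uw}W^2_{uy}W^3_{vw}W^4_{vy}W^5_{wy}. \tag{4}$$
The five factors form a Wheatstone bridge between $u$ and $v$. A **bridged GSSC network** may use any finite sequence of selection and bridge steps in each layer.

**Remark 3.1.** Equation (3) is factorizable. One pools the three tensors
$$\sum_w p_w\otimes p_w\otimes z^5_w,\qquad \sum_y p_y^{\otimes3},\qquad \sum_v z^3_v\otimes z^4_v\otimes p_v,$$
and each node then performs three contractions and one matrix product. The cost is $O(nd^3)$. The step is permutation equivariant. A change of eigenbasis multiplies all positional channels by the same orthogonal matrix, so node features are basis invariant.

### 3.3 Expressive Power

The **anchors** of a cycle in a pattern are defined as follows.

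- For the adjacency encoding, they are the vertices of the cycle that are the root or have degree at least 3 in the pattern.
- For the Laplacian encoding, they are all vertices of the cycle.

The **load** of a cycle is its number of anchors. Let $\mathcal C_k$ be the class of rooted and unrooted cacti in which every cycle has load at most $k$.

**Theorem 3.1 (Exact counting power).** *Fix either encoding, an integer $s\ge0$, and a rooted or unrooted pattern $F$.*

1. *GSSC$_s$ counts homomorphisms from $F$ if and only if $F\in\mathcal C_{3^s}$.*
2. *GSSC$_s$ counts copies of $F$ if and only if every quotient of $F$ lies in $\mathcal C_{3^s}$.*

*When a condition fails, there are two inputs with different counts on which all GSSC$_s$ networks agree.*

For example, GSSC$_1$ counts homomorphisms from the triangle with a pendant edge at each corner. This is not a parallel tree, since a cycle in a parallel tree has at most two vertices of degree at least 3. The diamond is a parallel tree and is not a cactus. Thus selective GSSC and the spectral invariant GNNs of Gai et al. (2025) have incomparable counting power.

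**Theorem 3.2 (Distinguishing power).** *With the adjacency encoding, GSSC$_s$ distinguishes $G$ and $H$ if and only if $\hom(F,G)\ne\hom(F,H)$ for some unrooted $F\in\mathcal C_{3^s}$. With either encoding, some GSSC$_s$ distinguishes them if and only if some cactus does, and*
$$\text{WL}\prec\text{GSSC}_0\prec\text{GSSC}_1\prec\cdots\prec\bigcup_s\text{GSSC}_s\prec\text{3-WL},$$
*where $\prec$ means strictly less distinguishing power.*

Call a connected graph a *near-star* if some vertex meets all of its edges except at most one.

**Theorem 3.3 (Subgraphs, paths and cycles).** *Copies of a pattern $F$ are counted by some GSSC$_s$ if and only if $F$ is a near-star, a 4-path, a 4-cycle or a 5-cycle. For these patterns, with any root, $s=1$ suffices for the adjacency encoding and $s=2$ for the Laplacian encoding. Cycles through a node and paths starting at a node are counted exactly up to the following lengths.*

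| Encoding | Selection steps | Cycles | Paths |
|---|---|---|---|
| Adjacency | $0$ | 4 | 4 |
| Adjacency | $\ge1$ | 5 | 4 |
| Laplacian | $0$ | none | 2 |
| Laplacian | $1$ | 3 | 3 |
| Laplacian | $\ge2$ | 5 | 4 |

In the adjacency setting of their proof, both cycle bounds of Huang et al. therefore improve by one, and these improvements are optimal. With the normalized Laplacian, their 4-cycle claim needs a second selection step. Lemma A.3 gives two 48-node graphs with different numbers of 4-cycles that one step cannot separate.

Third-order states go beyond all of these limits.

**Theorem 3.4 (Beyond 3-WL).** *Fix either encoding.*

1. *Bridged GSSC counts homomorphisms from a rooted or unrooted pattern if and only if the pattern has no $W_4$ minor. It counts copies if and only if no quotient has a $W_4$ minor.*
2. *It distinguishes two graphs if and only if their homomorphism counts differ for some pattern with no $W_4$ minor. Its power lies strictly between 3-WL and 4-WL.*
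3. *At both node and graph level, it counts 4-cliques, it counts $\ell$-cycles exactly for $\ell\le9$, and it counts $\ell$-paths exactly for $\ell\le8$.*

## 4 Related Works

**Spectral Models.** Gai et al. (2025) is the closest exact result. Their networks apply nonlinear functions to spectral features of node pairs, but do not insert node features into products of kernels. Adjacency eigenvalues and angles were already known to determine the total number of cycles of each length up to 5 (Cvetković et al., 1997). The case $s=0$ of the first assertion of Theorem 3.2 is essentially the pattern-tree theorem of Barceló et al. (2021) applied to rooted cycles. Geerts (2021) relates matrix languages with traces and diagonal matrices to equitable partitions and orthogonal conjugation. Our invariance arguments use those ideas with a bound on the number of insertions.

**Homomorphism Expressivity.** We follow the framework of Zhang et al. (2024a). The passage to subgraphs uses the quotient expansion of Curticapean et al. (2017) and a product argument of Seppelt (2024). Neuen & Seppelt (2026) proved that the counts from all cacti determine the homomorphism count of no other connected pattern. Case I of Lemma A.3 recovers this, and we use their clique-sum lemma for Theorem 3.4.

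Our hard instances modify the graphs of Cai et al. (1992), and we compare their counts by the linear-system method of Roberson (2022). The new ingredient is a gadget whose twist is invisible unless every anchor receives an insertion.

**Higher-Order Models.** Networks on node tuples exceed 3-WL (Maron et al., 2019), and tensor powers of coordinates are a standard source of expressivity for point clouds (Dym & Maron, 2021). A comment in the arXiv source file of Huang et al. also suggests, without proof, using tensors of encodings to count 7-cycles. Our contribution in this direction is the step (3) and its exact analysis.

## 5 Conclusion and Limitations

We determined which connected patterns GSSC counts. Each selection step triples the permitted load of a cycle, but selection never goes beyond cacti. Third-order states extend the class to all graphs with no $W_4$ minor.

The positive results use $d=n$, so they do not give linear-time exact counting. In that regime a bridge step costs $O(n^4)$. The theorems concern what networks can represent, and we make no claims about training or empirical accuracy.

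## A Deferred Proofs

### A.1 Terms and Certificates

A *word with $j$ insertions* is a matrix
$$M^{a_0}X_1M^{a_1}\cdots X_jM^{a_j},\qquad a_i\ge0.$$
Inserting the all-ones vector $\mathbf 1$ shows that this includes words with fewer insertions.

The *$k$-terms* are the node functions generated from $\mathbf 1$ by three operations: $x\odot y$, $Ax$, and $\operatorname{diag}(W)$, where $W$ is a word with $k-1$ insertions of $k$-terms.

**Lemma A.1.** *Every linear combination of $3^s$-terms is computed by a GSSC$_s$ network.*

*Proof.* The map $\psi$ can retain, duplicate, multiply and linearly combine features. The MPNN branch computes $Ax$. It remains to compute the diagonal of a word whose insertions have already been computed.

Put $j_i=(3^i-1)/2$. We claim that $i$ selection steps can produce any finite list of channels $WV$ in which each word $W$ has $j_i$ insertions. For $i=0$, use the filters $\lambda\mapsto\lambda^a$. Since $j_{i+1}=3j_i+1$, a word with $j_{i+1}$ insertions factors as $W_1W_2^\top XW_3$, where $W_1,W_2,W_3$ each have $j_i$ insertions. As $VV^\top=I$,
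$$(W_1V)(W_2V)^\top X(W_3V)=W_1W_2^\top XW_3V. \tag{5}$$
This is an instance of (2): give each occurrence of a word its own channel, and place $x$ in the feature channel paired with $W_3V$. The claim follows.

A word with $3^s-1=2j_s$ insertions is thus of the form $Q'K'^\top$ after $s$ steps. Equation (1) with $y=0$ and $y'=\mathbf 1$ returns its diagonal. ∎

For two graphs $G,H$, let $A,M,V$ denote the block diagonal matrices on their disjoint union. A *$k$-certificate* is a linear space $\mathcal A$ of functions on $V(G)\sqcup V(H)$ that contains $\mathbf 1$, is closed under $\odot$, and satisfies:

- **(C1)** Every $x\in\mathcal A$ has the same sum over $G$ as over $H$.
- **(C2)** $A\mathcal A\subseteq\mathcal A$.
- **(C3)** $\operatorname{diag}(W)\in\mathcal A$ for every word $W$ with $k-1$ insertions from $\mathcal A$.

A unital algebra of real functions on a finite set consists of all functions that are constant on the parts of some partition. We call these parts *cells*.

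Every $k$-certificate contains all $k$-terms. Conversely, if all $k$-terms have equal sums over $G$ and $H$, then their span is a $k$-certificate by multilinearity.

**Lemma A.2.** *If $\mathcal A$ is a $3^s$-certificate, then every feature channel of every GSSC$_s$ network lies in $\mathcal A$. Hence the graph-level outputs agree, and nodes in the same cell have equal features.*

*Proof.* The algebra $\mathcal A$ is closed under arbitrary nodewise maps. It contains the degrees $A\mathbf 1$, so $M\mathcal A\subseteq\mathcal A$.

By (C1) and (C3), $\operatorname{tr}M_G^a=\operatorname{tr}M_H^a$ for all $a\ge0$, so the two spectra coincide. An equivariant filter takes equal values at equal eigenvalues. By interpolation, every initial positional channel is $f(M)V$ for a polynomial $f$ common to both graphs.

Suppose that the features entering a layer lie in $\mathcal A$. By (5), after $i$ selection steps every channel is $WV$, where $W$ is a linear combination of words with $j_i$ insertions from $\mathcal A$. Both kernels in (1) are then linear combinations of words with $3^s-1$ insertions. Such words preserve $\mathcal A$ and have their diagonals in $\mathcal A$. Thus $h\in\mathcal A$.

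Applying (C2) to cell indicators shows that the number of neighbors of a node in each cell depends only on its own cell. So the MPNN output, and hence the next features, lie in $\mathcal A$. Induction on layers and (C1) finish the proof. ∎

### A.2 Hard Instances

**Lemma A.3.** *Let $k\ge1$ and let $F\notin\mathcal C_k$ be a pattern. There are graphs $G,H$ that have a $k$-certificate and satisfy $\hom(F,G)>\hom(F,H)$. If $F$ is rooted, the inequality holds at two nodes in the same cell. If $F$ is not a cactus, one pair works for every $k$.*

*Proof.* Choose a 2-connected block $B$ of $F$. If $F$ is not a cactus, take $B$ to have a vertex of degree at least 3 within $B$. Otherwise take $B$ to be a cycle with more than $k$ anchors. For $v\in V(B)$, let $E_v$ be the set of edges of $B$ at $v$. Call $x\in\mathbb F_2^{E_v}$ even or odd according to the sum of its coordinates.

**Construction.** For $t\in\mathbb F_2^{E(B)}$ we build a graph $G_t$. Above each $v\in V(B)$, place $\mu_v^0$ copies of each even vector and $\mu_v^1$ copies of each odd vector. For an edge $e=vw$ of $B$, join a copy of $x$ above $v$ to a copy of $y$ above $w$ exactly when
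$$x_e+y_e=t_e. \tag{6}$$
Keep the vertices of $F$ outside $B$ and the edges among them. If such a vertex is adjacent to $v\in V(B)$ in $F$, join it to all even nodes above $v$.

The multiplicities depend on the case.

- **Case I: $B$ is not a cycle.** Take $(\mu^0_v,\mu^1_v)=(1,0)$ for all $v$.
- **Case II: $B$ is a cycle, adjacency encoding.** Take $(1,1)$ at anchors and $(1,0)$ elsewhere.
- **Case III: $B$ is a cycle, Laplacian encoding.** Take $(2,1)$ for all $v$. With $o_v=\deg_F(v)-2$, add $o_v$ new nodes adjacent to all six nodes above $v$. Add six more new nodes adjacent to the four even nodes above $v$. The odd nodes above $v$ then have degree $6+o_v$, and the even nodes have degree $2(6+o_v)$.

Nodes that are not above $B$ are called *outer*. All the graphs $G_t$ have the same node set. Its cells are the individual outer nodes and the nonempty parity classes above each $v$.

Fix an edge $e_0$ of $B$ and set $G=G_0$ and $H=G_{\mathbf 1_{e_0}}$. Let $\mathcal A$ consist of the functions that are constant on cells and take the same values in $G$ and $H$. Condition (C1) is immediate. Since $|E_v|\ge2$, each coordinate $x_e$ is zero on exactly half of each cell above $v$. The number of neighbors of a node in a given cell therefore depends only on its own cell, and not on $t$. This proves (C2).

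**Reducing (C3) to traces.** Take the indicator vector of a cycle of $B$ and add its restriction to $E_v$ to every vector above $v$, for all $v$. This is an automorphism of $G_t$ that preserves cells. Any two edges at $v$ lie on a common cycle of $B$, so these restrictions span the even vectors at $v$. Copies of one vector can also be permuted. Hence the automorphisms that preserve cells are transitive on each cell.

The diagonal of a word $W$ with insertions from $\mathcal A$ is consequently constant on each cell $C$ of $G_t$. Its value is $\operatorname{tr}(I_CW)/|C|$, where $I_C$ is the diagonal indicator matrix of $C$. By multilinearity, it suffices to prove that
$$\tau(t)=\operatorname{tr}\big(I_{C_1}M_t^{a_1}\cdots I_{C_k}M_t^{a_k}\big)$$
satisfies $\tau(0)=\tau(\mathbf 1_{e_0})$ for all cells $C_1,\dots,C_k$ and all exponents.

For distinct $e,f\in E_v$, adding $\mathbf 1_e+\mathbf 1_f$ to the vectors above $v$ is an isomorphism from $G_{\mathbf 1_e}$ to $G_{\mathbf 1_f}$ that preserves cells. As $B$ is connected, $\tau(\mathbf 1_e)$ is independent of $e$. It is therefore enough to find one edge $e$ with $\tau(0)=\tau(\mathbf 1_e)$.

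**Removing the twist by a reflection.** Give a node $q$ the weight $\omega_q=1$ for the adjacency encoding, and $\omega_q=\deg(q)^{-1/2}$ for the Laplacian encoding. Let $g_{v,e}$ be the vector that equals $\omega_q(-1)^{x_e}$ at each copy $q$ of $x$ above $v$, and is zero elsewhere. The indicator of (6) is $(1+(-1)^{x_e+y_e+t_e})/2$, so
$$M_t=\bar M+\frac12\sum_{e=vw\in E(B)}(-1)^{t_e}\big(g_{v,e}g_{w,e}^\top+g_{w,e}g_{v,e}^\top\big). \tag{7}$$
Here $\bar M$ is symmetric and independent of $t$, and its entries depend only on the cells of their indices. Each $g_{v,e}$ sums to zero on every cell, so $\bar Mg_{v,e}=0$.

Call $v$ *balanced* if the vectors $g_{v,e}$, $e\in E_v$, are pairwise orthogonal. For balanced $v$ and $e\in E_v$, let
$$R=I-2g_{v,e}g_{v,e}^\top/\|g_{v,e}\|^2.$$
This reflection negates $g_{v,e}$, fixes all other vectors $g_{w,f}$, and commutes with $\bar M$. By (7), $RM_0R=M_{\mathbf 1_e}$. If $R$ also commutes with $I_{C_1},\dots,I_{C_k}$, then $\tau(0)=\tau(\mathbf 1_e)$.

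In Case I, choose $v$ with $|E_v|\ge3$. For distinct $e,f\in E_v$, the linear form $x_e+x_f$ is not identically zero on the even vectors, so $v$ is balanced. There is only one cell above $v$, so $R$ commutes with every $I_C$. This argument works for all $k$.

In Cases II and III, let $v$ be an anchor with $E_v=\{e,f\}$. Summing over the nodes above $v$ gives
$$\langle g_{v,e},g_{v,f}\rangle=\sum_{q\text{ even}}\omega_q^2-\sum_{q\text{ odd}}\omega_q^2.$$
This equals $2-2=0$ in Case II, and $\frac{4}{2(6+o_v)}-\frac{2}{6+o_v}=0$ in Case III. So every anchor is balanced. There are more than $k$ anchors, so some anchor has none of $C_1,\dots,C_k$ above it. Its reflection commutes with all $k$ indicators. This proves (C3).

**Comparing the counts.** Divide the nodes above $v$ into *sorts*: $\mu^1_v$ copies of the whole space $\mathbb F_2^{E_v}$, and $\mu^0_v-\mu^1_v$ copies of its even subspace. Each outer node is a sort by itself.

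Define an assignment $\sigma_*$ of sorts to $V(F)$. A vertex outside $B$ is assigned itself. A vertex $v\in V(B)$ is assigned the even sort above $v$ if there is one, and the only sort above $v$ otherwise. If $F$ has a root $r$, prescribe its image in both graphs to be $r$ itself when $r\notin V(B)$, and the zero vector of $\sigma_*(r)$ otherwise.

Now fix any assignment of sorts to $V(F)$. Either it admits no homomorphism to either graph, or its homomorphisms to $G_t$ are the solutions of a linear system over $\mathbb F_2$. That system consists of equations (6), equations requiring certain vectors to be even, and possibly the equations $x=0$ at the root. Its coefficient matrix is independent of $t$, and it is homogeneous when $t=0$. So each assignment contributes at least as much to $G$ as to $H$.

Under $\sigma_*$, the vector of every $v\in V(B)$ must be even. Its sort forces this except at the anchors of Case II, where an outer neighbor or the root condition forces it. Adding (6) over $E(B)$ gives $0=\sum_e t_e$. Thus $\sigma_*$ contributes nothing to $H$, while it contributes at least the zero solution to $G$. ∎

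For $F=C_4$, Case III gives two graphs with $4(6+6)=48$ nodes and the same degrees. Since $\hom(C_4,\cdot)$ is eight times the number of 4-cycles plus a function of the degrees, their numbers of 4-cycles differ.

### A.3 Proof of Theorem 3.1

Put $k=3^s$.

**Homomorphisms.** We show by induction on edges that the count of every rooted $F\in\mathcal C_k$ is a $k$-term. A single vertex gives $\mathbf 1$. If the root lies in several blocks, the count is a product of smaller counts. If its only block is an edge, the count is $Ax$ for a smaller count $x$. If its only block is an $\ell$-cycle, the count is
$$\operatorname{diag}(AX_1A\cdots X_{\ell-1}A), \tag{8}$$
where $x_i$ counts the rooted cactus hanging at the $i$-th vertex of the cycle. All these smaller cacti lie in $\mathcal C_k$. Indeed, the root of each nontrivial piece is either the root of $F$ or, if it lies on a cycle of that piece, a vertex of degree at least 3 in $F$.

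For the adjacency encoding, at most $k-1$ of the $x_i$ differ from $\mathbf 1$, so (8) is a $k$-term. For the Laplacian encoding we have $\ell\le k$ and $A=D^{1/2}MD^{1/2}$. So (8) equals
$$(A\mathbf 1)\odot\operatorname{diag}\big(M(DX_1)M\cdots(DX_{\ell-1})M\big),$$
which is again a $k$-term. Lemma A.1 now computes the count.

For unrooted $F\in\mathcal C_k$, choose a root of degree at least 3 if there is one, and any root otherwise. The rooted pattern still lies in $\mathcal C_k$, and summing its count over all nodes gives $\hom(F,\cdot)$.

If $F\notin\mathcal C_k$, Lemmas A.2 and A.3 give two inputs with different counts on which all networks agree.

**Copies.** Möbius inversion over partitions of $V(F)$ writes the number of copies as
$$\sum_i c_i\hom(F_i,\cdot),$$
where the $F_i$ are the pairwise non-isomorphic quotients of $F$. A partition with $b$ parts contributes with sign $(-1)^{|V(F)|-b}$. Isomorphic quotients therefore do not cancel, and every $c_i$ is nonzero. This holds with or without a root, and it proves sufficiency.

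For necessity, suppose that $F_1\notin\mathcal C_k$, and take $G,H$ from Lemma A.3 for $F_1$. Let $J$ be any graph, rooted if $F$ is. Under the categorical product of graphs, $A$, $D$ and $M$ become Kronecker products. By induction, every term satisfies
$$x_{G\times J}(u,w)=x_G(u)\,x_J(w).$$
All $k$-terms thus have equal sums on $G\times J$ and $H\times J$, and equal values at their roots. By Lemma A.2, all networks agree on these two inputs.

The difference between their numbers of copies of $F$ is
$$\sum_i c_i\big(\hom(F_i,G)-\hom(F_i,H)\big)\hom(F_i,J). \tag{9}$$
The functions $\hom(F_i,\cdot)$ are linearly independent (Lovász, 1967). This also holds with roots: they are related to injective counts by a triangular change of basis, and the matrix of injective counts between the $F_i$ is triangular with positive diagonal when the $F_i$ are ordered by numbers of vertices and edges. The coefficient for $i=1$ in (9) is nonzero, so (9) is nonzero for some $J$. ∎

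### A.4 Proof of Theorem 3.2

**Characterization.** By Lemmas A.1 and A.2, GSSC$_s$ fails to distinguish $G$ and $H$ exactly when all $k$-terms, for $k=3^s$, have equal sums on them.

For $M=A$, every $k$-term is zero or the count of a rooted member of $\mathcal C_k$. This follows by induction. Products glue patterns at their roots, and $Ax$ adds a new root by an edge. In the diagonal of a word, a zero exponent merges two insertions or moves one to the root. After these simplifications, total exponent 0 gives a product, total exponent 1 gives zero, and total exponent 2 gives $\operatorname{diag}(AXA)=Ax$ up to a factor at the root. A larger total exponent creates a cycle with at most $k$ anchors. Forgetting the root does not increase any load. With Theorem 3.1, this proves the first assertion.

Now suppose that all cactus counts agree on $G$ and $H$. The span of the rooted cactus counts is then an adjacency certificate for every $k$. It contains the diagonal of $D^{-1/2}$. Every Laplacian word with insertions from this span is therefore an adjacency word with more insertions from it. So the span is also a Laplacian certificate for every $k$. Lemma A.2 and Theorem 3.1 give the second assertion.

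**Strictness.** GSSC$_0$ counts homomorphisms from all trees, and $\operatorname{diag}(M^3)$ separates two disjoint triangles from a hexagon. So it is strictly stronger than WL.

Every $3^s$-term is a $3^{s+1}$-term. For either encoding, the cycle of length $3^{s+1}$ with a pendant edge at each vertex lies in $\mathcal C_{3^{s+1}}\setminus\mathcal C_{3^s}$. Theorem 3.1 then separates consecutive levels.

Cacti and the diamond have treewidth at most 2. So 3-WL is at least as strong as every GSSC$_s$. It also separates the pair that Lemma A.3 gives for the diamond, which no GSSC$_s$ separates. ∎

### A.5 Proof of Theorem 3.3

**The listed patterns are counted.** A quotient of a near-star is a near-star, and so has no cycle other than possibly one triangle. Quotients of the 4-path and the 4-cycle have at most four edges, so they are cacti.

A proper quotient of the 5-cycle has at most four vertices and five edges. If it were not a cactus, it would be the diamond, and the 5-cycle would map to an Euler circuit of it. The diamond has no Euler circuit.

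In each of these quotients, a cycle is either a triangle or the whole graph. All loads are thus at most 3 for the adjacency encoding and at most 5 for the Laplacian encoding. Theorem 3.1 applies.

**No other pattern is counted.** Suppose that every quotient of $F$, including $F$ itself, is a cactus. There are three cases.

*Suppose that $F$ has a cycle of length at least 4.* This cycle is induced. If $F$ has further vertices, one of them, $y$, has a neighbor $x$ on the cycle, and that neighbor is unique. Identifying $y$ with a cycle vertex at distance two from $x$ creates a chord, which is impossible. So $F$ is the cycle. If it has six distinct consecutive vertices $v_0,\dots,v_5$, identifying $v_0=v_3$ and $v_2=v_5$ creates a diamond. Its length is therefore 4 or 5.

*Suppose that $F$ has a triangle $abc$.* If two corners have neighbors outside the triangle, those neighbors are distinct and non-adjacent, and identifying them creates a diamond. We may therefore assume that $b$ and $c$ have degree 2. If $F-a$ has an edge other than $bc$, connectivity gives such an edge $xy$ with $x\sim a$. Identifying $y=b$ creates a diamond. So $F$ is a near-star.

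*Suppose that $F$ is a tree.* If it properly contains a 4-path, some vertex $y$ off the path has a neighbor $x$ on it. Identify the two ends of the path to form a 4-cycle, and identify $y$ with the vertex opposite $x$. This creates a diamond. If $F$ contains no 4-path and is not a near-star, it has two adjacent vertices with at least two leaves each. Identifying leaves across the two sides in two pairs creates a diamond. So $F$ is a 4-path or a near-star.

**The table.** The list excludes cycles longer than 5 and paths longer than 4, and it gives the second and fifth rows.

For the first row, quotients of the rooted 3-cycle and 4-cycle are trees or cycles, and so lie in $\mathcal C_1$. The only rooted cactus with at most four edges that lies outside $\mathcal C_1$ is the triangle with a pendant edge, rooted at a vertex of degree 2. This is not a quotient of a path with at most four edges rooted at an end, because its Euler trails start at vertices of odd degree. It is a quotient of the 5-cycle $v_0\cdots v_4$ rooted at $v_0$, obtained by identifying $v_1=v_3$.

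For the Laplacian encoding, $\mathcal C_1$ consists of trees, and $\mathcal C_3$ consists of cacti whose cycles are triangles. The third and fourth rows follow, since for $\ell\ge3$ the longest cycle in a quotient of an $\ell$-path has length $\ell$. ∎

### A.6 Proof of Theorem 3.4

Let $\mathcal K$ be the closure of the graphs with at most four vertices under clique-sums of order at most 2, with deletion of edges allowed. Equivalently, its members have tree decompositions in which each bag has at most four vertices and adjacent bags share at most two. This is the class of graphs with no $W_4$ minor, because $W_4$ is 3-connected and is a minor of every 3-connected graph other than $K_4$ (Tutte, 1961).

**Computing the counts.** Call a matrix $W$ *available* if the channel $WV$ can be produced from the initial encodings and the features computed so far. Features can be retained, so an available matrix stays available in later layers.

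The matrices $I$ and $M$ are available. By (5), channels can be copied, and available matrices are closed under products, transposition and insertion of computed features. In particular $A$ is available. They are also closed under (4). Taking $W^3=W^4=W^5=I$ there gives entrywise products. Finally, (1) computes $Wx$ for any available $W$ and computed feature $x$.

Let $F\in\mathcal K$ be a pattern with root $r$. Label each edge by $A$ and each vertex by $\mathbf 1$. The count at a node $u$ is the sum, over maps sending $r$ to $u$, of the product of the labels. We eliminate vertices while preserving this sum, connectivity, and a decomposition of the above form. Edge labels will remain available matrices, and vertex labels will remain computed features.

Root the decomposition at a bag containing $r$. Take a leaf bag, or the root bag if it is the only one. Call a vertex of this bag *private* if it is not $r$ and lies in no other bag. At most two vertices of the bag are not private. If a non-root bag has no private vertex, delete the bag. If there is a private vertex, one of the following rules applies.

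- A private vertex has degree 1. Summing it out gives a feature $Wx$, which we multiply into the label of its neighbor.
- A private vertex has degree 2. Summing it out gives an edge labeled $WXW'$ between its neighbors.
- All private vertices have degree 3. Then the bag has four vertices, and two of them, $w$ and $y$, are private. Absorb their vertex labels into incident edges and sum them out by (4). This gives an edge between the other two vertices.

Every new edge lies inside the bag, and parallel edges are merged by entrywise multiplication. Eventually only $r$ remains, and its label is the required count. Summing over nodes gives the unrooted count.

**No further information is computed.** Suppose that $G$ and $H$ agree on all homomorphism counts from $\mathcal K$. Let $\mathcal A$ be the span of the rooted counts of patterns in $\mathcal K$, as functions on $V(G)\sqcup V(H)$. This is a unital algebra satisfying (C1).

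Consider connected graphs $F$ with terminals $a,b$ such that $F+ab\in\mathcal K$. We allow $a=b$, in which case no edge is added. Let $\mathcal P$ be the span of the matrices whose $(u,v)$ entry counts the homomorphisms from such an $F$ with $a\mapsto u$ and $b\mapsto v$. Then $\mathcal P$ is closed under transposition. It contains $A$, and it contains $\operatorname{Diag}(x)$ for every $x\in\mathcal A$.

Each of the operations $WW'$, (4), $Wx$ and $\operatorname{diag}(W)$ glues such graphs onto a set of at most four vertices, with each piece attached along at most two of them. If the gluing identifies the two terminals of a piece, then either a loop appears and the count is zero, or the piece becomes a minor of $F+ab$ and stays in $\mathcal K$. The glued graph is connected. It lies in $\mathcal K$ even after the central set is completed to a clique, since it is then a clique-sum of the permitted kind.

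It follows that $\mathcal P$ is closed under products and under (4), that $\mathcal P\mathcal A\subseteq\mathcal A$, and that $\operatorname{diag}(\mathcal P)\subseteq\mathcal A$. In particular $M\in\mathcal P$, and $\mathcal A$ is a certificate for every $k$.

Now repeat the induction of Lemma A.2. The initial channels are $f(M)V$. By (4) and (5), all later channels are $WV$ with $W\in\mathcal P$. All features thus lie in $\mathcal A$, so every bridged network agrees on $G$ and $H$. This proves the characterization in part 2.

**Maximality.** We use three published facts about a class of homomorphisms called weak oddomorphisms.

1. They are surjective on vertices (Neuen & Seppelt, 2026, Observation 2.5).
2. If a minor-closed class is closed under images of weak oddomorphisms, then so is its closure under clique-sums of order at most 2 (Neuen & Seppelt, 2026, Lemma 1.11(4)).
3. Suppose that a class is closed under such images, and that it contains a graph exactly when it contains all its components. Then for every $F$ outside the class, there are two graphs that agree on all homomorphism counts from the class and differ on $\hom(F,\cdot)$ (Roberson, 2022, Theorem 6.2).

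By the first fact, the graphs with at most four vertices satisfy the hypothesis of the second. Hence the third applies to $\mathcal K$. So no pattern outside $\mathcal K$ is counted at graph level. It is not counted at node level either, since rooted counts sum to the unrooted count.

The statement about copies follows from the quotient expansion and (9), because agreement of all counts from $\mathcal K$ is preserved under products with any graph $J$. This proves part 1.

The class $\mathcal K$ contains all graphs of treewidth at most 2, and its members have treewidth at most 3. It contains $K_4$, which 3-WL cannot count: the $4\times4$ rook's graph and the Shrikhande graph are 3-WL equivalent, and only the first has a 4-clique. It omits $W_4$, which has treewidth 3. This completes part 2.

**Cliques, paths and cycles.** The only quotient of $K_4$ is $K_4$, so 4-cliques are counted.

Suppose that a quotient of an $\ell$-cycle or an $\ell$-path has a $W_4$ minor. The quotient is connected, so the five branch sets can be extended to a partition of its vertices. Contracting them gives a walk with at most $\ell$ steps on five vertices that uses all eight edges of $W_4$. The walk is closed in the case of a cycle.

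The wheel has four vertices of odd degree, and each additional step changes the parity of two degrees. An open walk therefore needs at least 9 steps, and a closed walk at least 10. So paths of length at most 8 and cycles of length at most 9 are counted.

Conversely, doubling one rim edge of $W_4$ gives an Euler trail of length 9, which extends to walks of every greater length. Doubling two opposite rim edges gives an Euler circuit of length 10. Doubling one rim edge and the spokes at the other two rim vertices gives one of length 11. Traversing an edge back and forth adds 2 to either length.

Thus $W_4$ is a quotient of every path of length at least 9 and of every cycle of length at least 10. Part 1 now gives part 3. ∎
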